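# Distributed Join-Idle-Queue with General Service Times: Convergence under High Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the distributed Join-Idle-Queue (JIQ) algorithm of Lu et al., a server listed as idle may become busy before its listing is used. Mitzenmacher derived fluid equations that capture this effect for exponential service times. He left open general service times and the uniqueness and form of the equilibrium, and did not prove that the steady state converges to it.

We consider Poisson arrivals, a fixed ratio $r$ of servers to dispatchers, and any service distribution with finite mean. At every load $\lambda<1$ the fluid limit has a unique equilibrium, given by one scalar equation. Our main theorem is that the steady state converges to it, with asymptotically independent servers, at all sufficiently *high* loads. The required load depends on $r$, the service distribution, and the variation of JIQ. For the basic system with exponential service and $r\ge2$, it suffices that $(r+3)(1-\lambda)<1$. For exponential service we also treat the early threshold variation under high load and find its exact heavy-traffic constant. Convergence at lower loads remains open.

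## I. Introduction

In Join-Idle-Queue, a server that runs out of work leaves a *token* with one of many dispatchers. A dispatcher stores its tokens in an *I-queue* and spends one on each arriving job. If it has none, it sends the job to a random server. Tokens are never withdrawn, so a token may name a server that is no longer idle.

Lu et al. [6] introduced the algorithm and analyzed it by ignoring such stale tokens. Mitzenmacher [7] included them in a family of differential equations for exponential service times, and found close agreement with simulation. He named general service times as the main limitation of his analysis, and left open whether the equilibrium is unique or has a convenient form. He also found that JIQ degrades under high load, and recommended placing tokens before servers become idle.

To justify an equilibrium calculation, one must show that the fluid limit has no other long-run behavior. The usual tools are monotonicity and light load. With one dispatcher, Stolyar [10] used monotonicity for service times with decreasing hazard rate, and Foss and Stolyar [4] treated general service times for $\lambda<1/2$. Stolyar [11] allowed a fixed number of dispatchers with exponential service. In these settings waiting vanishes in the limit. For the supermarket model, where waiting persists, Bramson, Lu and Prabhakar [1] assume a decreasing hazard rate or a small load. Van Houdt [14] gives a monotonicity method for hyperexponential service. Wang, Feng and Cheng [15] study mean-field equations for a distributed JIQ that withdraws stale tokens. We know of no steady-state limit theorem for the original algorithm with $r$ fixed, even for exponential service.

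Here we prove one. Our results are as follows.

- For every service distribution with finite mean and every $\lambda<1$, the equilibrium is unique and is determined by a scalar equation (Theorem 1).
- For every such distribution and every $r$, the steady state converges to the equilibrium at all loads above some $\lambda_0<1$ (Theorem 2). Constant and infinite-variance service times are allowed.
- For the basic system with exponential service and $r\ge2$, convergence holds when $(r+3)(1-\lambda)<1$ (Theorem 3). For large $r$ this is nearly the whole regime with fewer idle servers than dispatchers.
- For exponential service, convergence under high load extends to any fixed early threshold, with an explicit heavy-traffic constant (Theorem 4).

The idea is to compare each server with the queue formed by its randomly assigned jobs alone. Let $p(t)$ be the probability that this queue is empty. We show that under high load tokens are placed at rate $cp(t)$ for a constant $c<1$, up to an error much smaller than the fluctuation of that rate. Fluctuations cannot grow as they pass through the I-queues and back to $p$. They therefore shrink on each trip around the loop, and must vanish.

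We do not prove convergence at all loads, and outside Theorem 3 the value $\lambda_0$ is not explicit.

## II. Preliminaries: Model and Notation

There are $n$ unit-speed servers and $m$ dispatchers, with $r=n/m$ fixed. Each dispatcher receives Poisson arrivals at rate $\mu=\lambda r$. Job sizes are independent copies of $S>0$, with $\mathbf ES=1$. We write $\varepsilon=1-\lambda>0$.

A server places a token when it empties and has no token outstanding. We call jobs *token jobs* or *random jobs* according to how they were assigned. A *cycle* of a server runs from one placement to the next. We treat three systems from [7]:

- JIQ-Random, where a token joins a uniformly chosen I-queue, with first-come first-served (FCFS) I-queues. This is the *basic system*.
- JIQ-Random with last-come first-served (LCFS) I-queues.
- JIQ-SQ$(d)$, where a token joins the shortest of $d$ sampled FCFS I-queues.

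For JIQ-Random we set $d=1$. Let $e_k=1+d+\dots+d^{k-1}$. Statements about time in system assume first-in first-out servers.

As in [4], we use a simple domination. Busy periods begin at total rate at most $\lambda n$, and each contains at most one token job. So each is dominated by a busy period of an M/G/1 queue of rate $\lambda$ started by two jobs, which has mean $2/\varepsilon$. Hence a random server's workload and the age of its busy period are tight, uniformly in $n$ and in time. If $\mathbf ES^2<\infty$, the workload is uniformly integrable. In particular, the finitely many states with all servers idle are visited with positive frequency, so a stationary regime exists. *Steady state* means any stationary regime, with the servers labeled at random.

For an M/G/1 queue of rate $a\le1$, let $B_a$ be the law of the busy period, which is almost surely finite. Let $p_a(\ell)$ be the probability that the queue, started empty, is empty at time $\ell$. This function is nonincreasing, and for $\gamma>0$ it satisfies [13]
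$$\int_0^\infty e^{-\gamma\ell}p_a(\ell)\,d\ell=\frac1\theta,\qquad\text{where }\theta>0\text{ solves }\ \theta=\gamma+a(1-\mathbf Ee^{-\theta S}).\tag{1}$$

## III. The JIQ Model with General Service Times

### A. Derivation of the Limiting Equations

Let $\hat q_k(t)$ be the fraction of I-queues with at least $k$ tokens, and let $v(t)$ be the rate of placements per server. Per server, tokens are used at rate $u=\lambda\hat q_1$ and random jobs arrive at rate $\alpha=\lambda-u$. The I-queue equations are $\hat q_0=1$ and
$$\hat q_k'=rv\,(\hat q_{k-1}^{\,d}-\hat q_k^{\,d})-\mu(\hat q_k-\hat q_{k+1}),\qquad k\ge1.\tag{2}$$

A token placed at time $s$ has a position that decreases by one at rate $\mu$. It is used when the position reaches $0$. Under FCFS the initial position exceeds $k$ with probability $\hat q_k(s)^d$. Under LCFS it starts at $1$ and also increases by one at rate $rv(t)$. Let $A(s,t)$ be the probability that the token is unused at $t$, and let $h=-\partial_tA\le\mu A$.

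In a cycle started at $s$, the server begins empty and receives Poisson random jobs at rate $\alpha(t)$. Independently, it receives one token job at a time with tail $A(s,\cdot)$. The cycle ends at the first time $C_s$ after this at which the server is empty. The server equations are
$$v(t)\,dt=\int v(s)\Pr(C_s\in dt)\,ds,\qquad\int_{-\infty}^tv(s)\Pr(C_s>t)\,ds=1,\tag{3}$$
$$r\int_{-\infty}^tv(s)A(s,t)\,ds=\sum_{k\ge1}\hat q_k(t).\tag{4}$$

A *solution* is a pair $(\hat q,v)$ satisfying (2)–(4) **for all real $t$**, where $\hat q(t)$ is a tail sequence and $v\ge0$ is locally integrable. Equations (3) say that cycles can be concatenated into a process on the whole time axis whose placements have intensity $v$. We call this process the *typical server*. By (4), $\sum_{k\ge1}\hat q_k\le r$. Summing (2) then shows that the typical server's tokens are used with intensity $u$. For exponential service, its queue length and token position follow the equations of [7].

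**Lemma 1.** *In steady state, every sequence $n\to\infty$ has a subsequence along which the I-queue fractions and the number of placements per server converge in law, locally uniformly, to $\hat q$ and $\int v$ for a random solution. Jointly, the empirical distribution of the workloads at time $0$ converges to the workload law of its typical server.*

*Proof.* Let $V_n$ count placements per server. Let $R_n=\int_0^t\alpha_n$, where $\alpha_n/\lambda$ is the fraction of empty I-queues. In any interval, placements exceed token jobs by at most $n$. So $(R_n,dV_n)$ is tight, and we pass to a limit $(R,dV)$.

*Step 1: $V$ is absolutely continuous.* Draw the sizes of the successive jobs of each busy period when it begins. Fix $k$, and mark the start time of each busy period plus the sum of its first $k$ sizes. By the law of large numbers, any limit of the scaled counting measure of these marks has density at most $\lambda$. Every placement ending a busy period of $k$ jobs is such a mark. By the domination in Section II, the expected contribution of busy periods with more than $K$ jobs vanishes as $K\to\infty$, uniformly in $n$. Thus $dV=v\,dt$.

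*Step 2: the law of the cycles.* An arrival at an empty I-queue does not change it. We may therefore let each server receive random jobs at rate $\alpha_n$, and serve each nonempty I-queue at rate $\mu$. Give each cycle, at its start $s$, an independent *script*. This consists of the size of its token job and a unit-rate Poisson process marked with job sizes. Running that process on the clock $R_n(t)-R_n(s)$ generates the cycle's random jobs.

Fix a bounded time interval and a set of scripts. Color a token red if its placement time and script lie in these sets. At each placement the script and the sampled I-queues are fresh random choices. Hence the fraction of I-queues holding any given sequence of colors satisfies its forward equation, driven by $dV_n$, up to a martingale of variance $O(1/n)$.

Ignoring colors, the limit is (2). Given $(\hat q,v)$, the colored equations are linear, with rates at most $\mu+drv$, so they have a unique solution. Red counts are uniformly integrable, since a placement chooses a given I-queue with probability at most $d/m$. Counting the red tokens at each time now identifies the limiting empirical measure of (placement time, use time, script). It is $v(s)h(s,t)\,ds\,dt$ times the law of a script.

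*Step 3: no mass is lost.* Let $Z_K\le r$ be the average of $(x-K)^+$ over the I-queue lengths $x$. Stationarity of the average of $\binom{(x-K)^+}{2}$ gives
$$\mathbf E\int_0^LZ_K(t-)\,dV_n(t)\ \ge\ \lambda L\,\mathbf EZ_{K+1}.$$
Let $n\to\infty$ and then $K\to\infty$. The limit $Z_\infty$ is constant in time, because the flux through level $K$ is at most $(rv+\mu)r/K$. Since $\int_0^Lv\le1+\int_0^L(\lambda-\alpha)$, we get $L\,\mathbf E[Z_\infty\alpha(0)]\le r$ for every $L$. So $Z_\infty>0$ forces $\alpha\equiv0$. Then (2) gives $\hat q_k\equiv1$ for all $k$, which is impossible. Hence $Z_\infty=0$, and the tokens per dispatcher converge to $\sum_{k\ge1}\hat q_k$.

With probability at least $1-r/K$, the limiting I-queue has length at most $K$ at infinitely many negative integer times. From such a state it empties within unit time with probability bounded below. So all its tokens have finite age, which gives (4). A server whose cycle is older than $2L$ either held a token older than $L$ a time $L$ ago, or has been busy since then. The fraction of such servers vanishes as $L\to\infty$.

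*Step 4.* The end of a cycle and its workload at a fixed time are continuous functions of the placement time, use time, script and $R$, except at ties. Ties have limiting measure zero, since arrival, use and placement times have densities. Steps 2 and 3 therefore give (3) and the convergence of the workloads. ∎

### B. Equilibrium in the Limiting Model

For $0<a\le\lambda$, let $X_a$ be the wait of a token when $v=\lambda-a$ and $\hat q_k=(1-a/\lambda)^{e_k}$. The mean idle time in a cycle is then
$$J(a)=\mathbf E\int_0^{X_a}p_a(\ell)\,d\ell.$$

**Theorem 1.** *For each of the three systems, every $r$, every law of $S$, and every $\lambda\in(0,1)$, there is exactly one constant solution. Its rate $a$ of random jobs is the unique root of*
$$(\lambda-a)J(a)=1-\lambda.\tag{5}$$
*In the basic system $a=\lambda-\varepsilon\theta$, where $\theta$ is the unique positive root of*
$$\theta=(\lambda-\varepsilon\theta)\,(r+1-\mathbf Ee^{-\theta S}).\tag{6}$$
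*If $\mathbf ES^2<\infty$, the equilibrium mean time in system is*
$$T=1+\frac{a\,\mathbf ES^2}{2(1-a)}+\frac1\lambda\Big(\frac{\varepsilon}{1-a}-\frac1r\sum_{k\ge1}(1-a/\lambda)^{e_k}\Big).\tag{7}$$
*For JIQ-Random, $a$ and $T$ are no larger with LCFS I-queues than with FCFS.*

*Proof.* For a constant solution, summing (2) gives $\lambda\hat q_k=v\hat q_{k-1}^{\,d}$. So $v=\lambda-a$ and $\hat q_k=(1-a/\lambda)^{e_k}$, and summability requires $a>0$.

A cycle consists of idle time, one token job, and random work. By Wald's identity its mean length is $(1+J)/(1-a)$. Equations (3) say that this equals $1/v$, which is (5). Equation (4) is Little's law.

Both $X_a$ (stochastically) and $p_a$ decrease in $a$. So the left side of (5) is continuous and strictly decreasing, and it vanishes at $\lambda$. It diverges at $0$, since $J\ge\varepsilon\,\mathbf EX_a$. Thus (5) has exactly one root. In the basic system $X_a$ is exponential with rate $ra$, so (1) gives $J=1/\theta$ and (6).

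To compute the mean workload, give random jobs preemptive priority. They contribute $a\mathbf ES^2/(2(1-a))$. A token job is started but unfinished with probability $v/(1-a)$, and its mean remaining size is then $\mathbf ES^2/2$. With $\nu=\sum_{k\ge1}\hat q_k/r$, a token job is present but unstarted with probability $1-\nu-v/(1-a)$. The mean workload is therefore
$$\frac{\lambda\mathbf ES^2}{2(1-a)}+\frac{\varepsilon}{1-a}-\nu.$$
By Brumelle's formula [2] it also equals $\lambda(T-1+\mathbf ES^2/2)$. This gives (7).

Under LCFS, $X_a$ is an M/M/1 busy period. This is a mixture of exponentials [5], with the same mean $1/(ra)$ as under FCFS. Since $\int_0^xp_a$ is concave in $x$, Jensen's inequality shows that $J$ is no larger under LCFS. So the root of (5) is no larger, and (7) is increasing in $a$. ∎

For exponential service, (6) says that $1+\theta$ is the larger root of
$$(1+(r+1)\varepsilon)x^2-(r+2+\varepsilon)x+1=0.$$
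Table I compares the resulting closed form with the values reported in [7].

| $\lambda$ | Formula (7) | Differential equations [7] | Simulation [7] | Formula of [6] |
|---|---|---|---|---|
| 0.50 | 1.1289 | 1.12894 | 1.12886 | 1.09091 |
| 0.90 | 1.8366 | 1.83659 | 1.83712 | 1.81818 |
| 0.95 | 2.6803 | 2.68035 | 2.68138 | 2.72727 |
| 0.99 | 9.3976 | 9.39754 | 9.40217 | 10.0000 |

*Table I. Mean time in system for the basic system with exponential service and $r=10$.*

## IV. Convergence under High Load

**Theorem 2.** *Fix one of the three systems, a ratio $r$, and any law of $S$ with mean $1$. There is $\lambda_0<1$ such that for every $\lambda\in(\lambda_0,1)$ the equilibrium is the only solution of (2)–(4). For these loads, in steady state as $n\to\infty$:*

1. *The fraction of empty I-queues converges in probability to $a/\lambda$, with $a$ as in Theorem 1.*
2. *The workloads of any fixed set of servers converge to independent copies of the equilibrium workload.*
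3. *If $\mathbf ES^2<\infty$, the mean time in system converges to the value $T$ in (7). Moreover,*
$$\lim_{\lambda\to1}(1-\lambda)T=\frac{\mathbf ES^2}{2(1+\theta_0)},\qquad\text{where }\theta_0=r+1-\mathbf Ee^{-\theta_0S}\in(r,r+1).\tag{8}$$

**Theorem 3.** *For the basic system with exponential service and $r\ge2$, one may take $\lambda_0=1-1/(r+3)$.*

For exponential service, the formula of [6] gives $1/(1+r)$ in place of (8). Ignoring stale tokens thus changes the leading constant.

For the rest of this section, fix a solution and put
$$a=\inf\alpha,\quad b=\sup\alpha,\quad\Delta=b-a,\qquad v_-=\operatorname{ess\,inf}v,\quad v_+=\operatorname{ess\,sup}v,\quad D=v_+-v_-.$$
Our goal is $D=0$. We often use the following *maximum principle*. A bounded, absolutely continuous function on $\mathbb R$ cannot have derivative below a negative constant whenever it is near its supremum, since it would then exceed the supremum in the past. The same holds for the infimum, with signs reversed.

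### A. Looking Backward from an Empty Queue

Workloads do not depend on the service order, so give random jobs preemptive priority at the typical server. They form the *random queue*, a single-server queue with Poisson arrivals of rate $\alpha(t)$. It is empty at every placement, so it agrees with the same queue started empty at $-\infty$.

Let $p(t)$ be the probability that the random queue is empty at $t$. Let $p(s,t)$ be the same probability given that it is empty at $s$. By monotonicity in the arrivals, $1-b\le p\le1-a$. Let $f(t)\le p(t)$ be the probability that the server is idle.

Suppose a fresh low-priority job begins service at $s$, when the random queue is empty. We call the period until its completion a *block*. Let $T_s$ be the end of the block, and let $g(s,t)$ be the probability that this job is being served at $t$. A block has the length of a busy period. At a constant rate $a\le1$, $g$ is a probability density $g_a(t-s)$. Define operators $P$ and $H$ by
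$$p(t)\,P\varphi(t)\,dt=\int\varphi(s)p(s)\Pr(T_s\in dt)\,ds,\qquad p(t)\,H\varphi(t)=\int_{-\infty}^t\varphi(s)p(s)g(s,t)\,ds.$$
Write $P_t(d\ell)$ and $H_t(d\ell)$ for their kernels in terms of the lag $\ell=t-s$. The next lemma is close in spirit to the self-averaging property of Rybko and Shlosman [9].

**Lemma 2.** *We have $P1=H1=1$ and $p'=p\,(P\alpha-\alpha)$. For almost every $t$,*
$$e^{-2\Delta\ell}B_a(d\ell)\le P_t(d\ell)\le e^{2\Delta\ell}B_b(d\ell),\qquad H_t(d\ell)\ge e^{-2\Delta\ell}g_a(\ell)\,d\ell.\tag{9}$$

*Proof.* Fill the idle time of the random queue with an endless supply of low-priority jobs. On the clock of cumulative idle time, let their starts form an independent stationary renewal process with gaps distributed as $S$. In real time the starts then have intensity $p(t)$, and each begins a block. The end of each block is the next start, so $P1=1$. One supplied job is in service exactly when the random queue is empty, so $H1=1$.

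Busy periods of the random queue start with intensity $\alpha p$, and hence end with intensity $pP\alpha$. This gives the formula for $p'$, and so $|\log p(s)-\log p(t)|\le\Delta\ell$.

Finally, raising the arrival rate by at most $\Delta$ adds no arrival during a time $\ell$ with probability at least $e^{-\Delta\ell}$. Applying this to the pairs $a\le\alpha$ and $\alpha\le b$ gives (9). ∎

Let $w$ be the intensity with which token jobs first enter service. Put
$$y=v/p,\qquad\rho(s,t)=p(s)p(s,t)/p(t)\le1.$$
Conditioning on the last placement gives $f/p=Fy$ and $w/p=My$, where
$$F\varphi(t)=\int_{-\infty}^t\rho(s,t)A(s,t)\varphi(s)\,ds,$$
$$M\varphi(t)=\int_{-\infty}^t\rho(s,t)h(s,t)\varphi(s)\,ds+\int P_t(d\ell)\,\alpha(t-\ell)\int_{-\infty}^{t-\ell}\rho(s,t-\ell)\,[A(s,t-\ell)-A(s,t)]\,\varphi(s)\,ds.$$
The first term of $M$ counts tokens used while the server is idle. The second counts stale tokens, used during a busy period of the random queue that lasts from $t-\ell$ to $t$.

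A placement occurs exactly when the block of a token job ends. When the random queue is empty, the server is either idle or serving a token job. Hence
$$y=\Gamma y,\qquad\Xi y=1,\qquad\text{where }\ \Gamma=PM,\quad\Xi=F+HM.\tag{10}$$
Since $Fy\le1$ and $h\le\mu A$, we have $My\le\mu+\lambda$. Therefore
$$v\le(r+1)p.\tag{11}$$

### B. Two Preliminary Bounds

**Lemma 3.** *For all $k$ and $t$, $(v_-/\lambda)^{e_k}\le\hat q_k(t)\le(v_+/\lambda)^{e_k}$. In particular $v_-\le u\le v_+$, and $\Delta\le D$.*

*Proof.* Let $Q_k=\sup_t\hat q_k(t)\le r/k$. The maximum principle applied to (2) gives
$$\lambda(Q_k-Q_{k+1})\le v_+(Q_{k-1}^d-Q_k^d).$$
Summing from $k$ to infinity gives $\lambda Q_k\le v_+Q_{k-1}^d$. The lower bound follows in the same way from the infima. ∎

From now on, constants may depend on the system, $r$ and the law of $S$, but not on $\lambda$ or the solution. The next proof iterates bounds on rate and burst size, in the manner of Cruz [3].

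**Lemma 4.** *For small $\varepsilon$, we have $p(t)\le C\varepsilon$ for all $t$.*

*Proof.* We first find a constant $\kappa<1$ such that
$$\int_s^tu\le\kappa\int_s^tp+C\qquad\text{for all }s<t.\tag{12}$$
The integrals of $u$, $v$ and $w$ over any interval differ by a bounded amount. With probability bounded below, a cycle contains half a unit of idle time within its first unit. So $\eta\int u\le\int f+C$ for a constant $\eta\in(0,1)$.

Choose $K$ with $\mathbf E\min(S,K)\ge1-\eta/2$. Token jobs receive expected service $\int(p-f)$, and all but one of those started in $[s,t]$ finish there. Wald's identity for the truncated sizes gives $(1-\eta/2)\int u\le\int(p-f)+C$. Adding the two inequalities proves (12).

Assume $\lambda>\kappa$. Suppose that $\int_s^tp\le\delta(t-s)+\sigma$ for all $s<t$, with $\delta\le1$. This holds for $(\delta,\sigma)=(1,0)$. Put $\beta=\lambda-\kappa\delta$ and $\tau=(\kappa\sigma+C)/\beta$. By (12), $R=\int\alpha$ satisfies
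$$R(t)-R(s)\ge\beta(t-s-\tau).\tag{13}$$
Let $\tilde R(t)=\sup_{s\le t}[R(s)+\beta(t-s)]$. Then $\beta\le\tilde R'\le\lambda$ and $R(t)\le\tilde R(t)\le R(t+\tau)$.

Let $Y$ be the cumulative work of a unit-rate Poisson stream of jobs. Up to an additive constant, the cumulative idle time of the random queue is
$$I(t)=\sup_{s\le t}\,[s-Y(R(s))].$$
Define $\tilde I$ from $\tilde R$ in the same way. Then $\tilde I(t)\le I(t)\le\tau+\tilde I(t-\tau)$. The queue driven by $\tilde R$ is empty with probability at most $1-\beta$. Therefore
$$\int_s^tp\le(1-\beta)(t-s)+\tau.$$

We may thus replace $(\delta,\sigma)$ by $(\varepsilon+\kappa\delta,\tau)$ and repeat. The values of $\beta$ tend to $1-\varepsilon/(1-\kappa)$. For small $\varepsilon$ this exceeds $(1+\kappa)/2$, so the values of $\tau$ tend to a limit bounded independently of $\varepsilon$. Inequality (13) holds for these limits.

The workload of the random queue at $t$ is $\sup_{\ell\ge0}[Y(R(t))-Y(R(t-\ell))-\ell]$. By (13) it stochastically dominates $W_\beta-\tau$, where $W_\beta$ is the stationary M/G/1 workload at rate $\beta$. So $p(t)\le\Pr(W_\beta\le\tau)$. By the Pollaczek–Khinchine formula this is at most $C(1-\beta)$. ∎

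### C. Proof of Theorem 2

By (11) and Lemmas 3 and 4, each of $v_+$, $D$ and $1-a$ is $O(\varepsilon)$. Norms below are those of $L^\infty(\mathbb R)$ unless stated otherwise.

*Step 1: comparison with constant rates.* Let $A_0(\ell)$ and $h_0(\ell)$ describe the token wait in I-queues that are in equilibrium with constant placement rate $v_-$. Give laws of the token's position the total variation norm weighted by $2^{\text{position}}$. For small $\varepsilon$, the position chain, killed when the token is used, contracts exponentially in this norm. Its rates differ by $O(D)$ from those with input $v_-$. By Lemma 3, so does its initial law. Duhamel's formula gives, for some $c>0$,
$$|A(s,s+\ell)-A_0(\ell)|+|h(s,s+\ell)-h_0(\ell)|\le CDe^{-c\ell}.\tag{14}$$
Likewise, $A_0$ and $h_0$ are within $C\varepsilon e^{-c\ell}$ of $e^{-r\ell}$ and $re^{-r\ell}$. Coupling the arrivals gives $|p(s,s+\ell)-p_a(\ell)|\le D\ell$. Since $\rho\le1$ and $|p'/p|\le D$,
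$$|\rho(s,s+\ell)-p_a(\ell)|\le2D\ell.\tag{15}$$

*Step 2: the operators approach convolutions.* Consider the *critical server*, whose random jobs have rate $1$ and whose token waits are exponential with rate $r$. As $a\to1$, $B_a\to B_1$ in total variation, because a busy period at rate $1$ has finitely many arrivals. Also $g_a\to g_1$ pointwise, and hence in $L^1$.

The kernels $P_t$ and $H_t$ have mass one. So the lower bounds in (9) force them to converge in total variation to $B_1$ and $g_1$ as $\varepsilon\to0$, uniformly in $t$ and in the solution. With Step 1, this shows that $\Gamma$ and $\Xi$ converge in operator norm to convolution operators $\Gamma_*$ and $\Xi_*$.

Both have integrable kernels. The kernel of $\Gamma_*$ is the density of the critical server's cycle length. The kernel of $\Xi_*$ has mass $1+1/\theta_0$, by (1).

*Step 3: inversion.* We use Wiener's lemma [8] in the following form. Let $\mathcal K$ be a finite matrix of convolution operators, each a multiple of the identity plus an integrable kernel. If its Fourier transform $\hat{\mathcal K}$ is injective at every frequency, including infinity, then $\|\varphi\|\le C\|\mathcal K\varphi\|$ for bounded $\varphi$. Indeed, the scalar lemma applied to $\det(\hat{\mathcal K}^*\hat{\mathcal K})$ shows that $(\hat{\mathcal K}^*\hat{\mathcal K})^{-1}\hat{\mathcal K}^*$ defines a bounded left inverse.

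The transform of $I-\Gamma_*$ vanishes only at frequency $0$, where that of $\Xi_*$ is positive. So the lemma applies to this pair of operators. By Step 2, for small $\varepsilon$,
$$\|\varphi\|\le C\big(\|\varphi-\Gamma\varphi\|+\|\Xi\varphi\|\big).\tag{16}$$

*Step 4: the action on constants.* Step 2 gives errors that tend to zero with $\varepsilon$. On constant functions we need errors proportional to $D$. Let
$$\psi(\ell)=\int_0^\infty p_a(x)A_0(x+\ell)\,dx.$$
By (14) and (15), $F1=\psi(0)+O(D)$ and
$$M1(t)=\int_0^\infty p_ah_0+a\int P_t(d\ell)\,[\psi(0)-\psi(\ell)]+O(D).$$
The function $\psi$ is nonnegative, nonincreasing and exponentially decaying, and $B_b$ stochastically dominates $B_a$. So (9) gives $\int\psi\,dP_t=\int\psi\,dB_a+O(D)$.

With $P_t$ replaced by $B_a$, the two main terms of $M1$ give the probability that the token job eventually starts, in a cycle with constant rates. This probability is $1$, so $M1=1+O(D)$. Since $P$ and $H$ preserve constants exactly,
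$$\Gamma1=1+O(D),\qquad\Xi1=1+\psi(0)+O(D).$$

*Step 5: contraction.* Let $y_0=1/(1+\psi(0))$. Apply (16) to $y-y_0$, using (10) and Step 4. This gives $\|y-y_0\|\le CD$. By Lemma 4,
$$v=y_0\,p+O(\varepsilon D).$$
The function $p$ takes values in an interval of length $\Delta\le D$. Therefore
$$D\le(y_0+C\varepsilon)D.$$
As $\varepsilon\to0$, $y_0\to\theta_0/(1+\theta_0)<1$. So $D=0$ for small $\varepsilon$. By Lemma 3 the solution is constant, and Theorem 1 identifies it.

*Step 6: consequences.* The limit in Lemma 1 is now deterministic, which gives item 1. Exchangeable variables whose empirical law has a deterministic limit are asymptotically independent with that law [12, Proposition 2.2]. This gives item 2. Uniform integrability and Brumelle's formula give convergence to (7).

Finally, in equilibrium $J\ge1/(r+1)$, so (5) gives $a\to1$ as $\lambda\to1$. Then $J\to1/\theta_0$, and $1-a=\varepsilon(1+1/J)$. Substituting into (7) proves (8). ∎

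### D. Proof of Theorem 3

We first show that the hazard rate of every token's wait lies in $[ra,rb]$. Let
$$c_k=(1-a/\lambda)\hat q_k-\hat q_{k+1}.$$
Then $c_0\ge0$, and $c_k\to0$ uniformly in time. Since $d=1$, equation (2) gives
$$c_k'=rv(c_{k-1}-c_k)+\mu(c_{k+1}-c_k),\qquad k\ge1.$$
Suppose $\inf_{k,t}c_k(t)<0$, and take the largest $k$ for which $\inf_tc_k(t)$ equals this value. Then $c_k'$ exceeds a positive constant whenever $c_k$ is near its infimum, contrary to the maximum principle. So $\hat q_{k+1}\le(1-a/\lambda)\hat q_k$. In the same way, $\hat q_{k+1}\ge(1-b/\lambda)\hat q_k$.

For $N$ Poisson with mean $\mu(t-s)$, we have
$$A(s,t)=\mathbf E\,\hat q_N(s),\qquad h(s,t)=\mu\,\mathbf E[\hat q_N(s)-\hat q_{N+1}(s)].$$
Hence $ra\le h/A\le rb$, as claimed.

It follows that the tokens of idle servers are used at a rate $\gamma(t)\in[ra,rb]$. Also, the token of a server idle at $t-\ell$ is still unused at $t$ with a probability $\chi(t,\ell)\in[e^{-rb\ell},e^{-ra\ell}]$.

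Let $\zeta=f/p$. With exponential service, $v=p-f$. A server becomes idle either by placing a token or by clearing its random jobs while its token waits. So
$$f'=v-(\alpha+\gamma)f+p\int P_t(d\ell)\,(\alpha\zeta)(t-\ell)\,\chi(t,\ell).$$
By Lemma 2 this becomes
$$\zeta'=1-(1+\gamma+P\alpha)\zeta+\int P_t(d\ell)\,(\alpha\zeta)(t-\ell)\,\chi(t,\ell).$$
Let $\theta_-$ and $\theta_+$ be the essential infimum and supremum of
$$\gamma(t)+\int P_t(d\ell)\,\alpha(t-\ell)\,(1-\chi(t,\ell)).$$
The maximum principle gives $1/(1+\theta_+)\le\zeta\le1/(1+\theta_-)$.

Now $v=p(1-\zeta)$, so Lemma 3 yields
$$\lambda-a\le v_+\le\frac{(1-a)\theta_+}{1+\theta_+},\qquad\lambda-b\ge v_-\ge\frac{(1-b)\theta_-}{1+\theta_-}.$$
These say that $1-a\le\varepsilon(1+\theta_+)$ and $1-b\ge\varepsilon(1+\theta_-)$. Subtracting,
$$\Delta\le\varepsilon(\theta_+-\theta_-).\tag{17}$$

We claim that $\theta_+-\theta_-\le(r+3)\Delta$. If $\Delta\ge a/2$, this follows from $\theta_-\ge ra$ and $\theta_+\le(r+1)b$. Otherwise let $\tilde B$ be the Laplace transform of $B_a$. By (9) and the ordering of $B_a$ and $B_b$,
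$$\theta_+\le rb+b\,[1-\tilde B(rb+2\Delta)],\qquad\theta_-\ge ra+a\,[1-\tilde B(ra-2\Delta)].$$
We have $|\tilde B'(x)|\le1/(ex)$ and $ra-2\Delta\ge(r-1)a$. So for $r\ge2$,
$$\theta_+-\theta_-\le(r+1)\Delta+\frac{(r+2)\Delta}{e(r-1)}\le(r+3)\Delta.$$

If $(r+3)\varepsilon<1$, then (17) forces $\Delta=0$ and $\theta_+=\theta_-$. So $p$, $\zeta$ and $v$ are constant, and we conclude as in Theorem 2. ∎

## V. Early Assignment of Servers to I-Queues

In the early threshold variation of [7], a server without a token places one whenever a completion leaves it with at most $z$ jobs. For exponential service, $\theta_0=(r+\sqrt{r^2+4r})/2$. Define
$$L_{-1}=L_0=1,\qquad2L_{i+1}=(r+3)L_i-L_{i-1}.$$

**Theorem 4.** *Take any of the three systems with exponential service, a fixed $r$, and a fixed threshold $z$. There is $\lambda_0<1$ such that for $\lambda\in(\lambda_0,1)$ the limiting equations have exactly one solution, and it is constant. For these loads, the steady-state queue lengths are asymptotically independent, and the mean time in system converges to a limit $T_z$. Moreover,*
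$$\lim_{\lambda\to1}(1-\lambda)T_z=\frac1{1+r(L_0+\dots+L_{z-1})+\theta_0L_z}.\tag{18}$$

*Proof.* We follow the proof of Theorem 2 and give the changes.

*The limit.* Again give random jobs priority. A server holds at most $z+1$ token jobs. So its queue exceeds an M/M/1 queue of rate $\lambda$ by at most $z+1$, which replaces the domination in Section II.

The *type* of a cycle is the pair $(i,j)$ of random and token jobs at its start, with $i+j\le z$. Equations (3) now have one placement rate for each type. In Lemma 1, Step 1 is immediate because completions have rate at most $n$. The other steps apply with the service clock included in the script and the type included in the color. The random queue again agrees with the one started at $-\infty$, since it holds at most $z$ jobs at arbitrarily early times.

The rate $v(t)$ is at most the probability that the random queue holds at most $z+1$ jobs. This is at most $Cp(t+1)\le C'p(t)$, which replaces (11). The proofs of Lemmas 2–4 are unchanged.

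*The operators.* Let $y$ be the vector of placement rates by type, divided by $p$. Split each cycle at the first time that either it ends, or its token has been used and the server holds more than $z$ jobs.

The first part is a killed Markov chain with bounded rates. It contracts exponentially in the norm weighted by $2^{\text{position}}(1+\eta)^{\text{random jobs}}$, for a small constant $\eta>0$. As in (14) and (15), its occupation and exit kernels, multiplied by $p(s)/p(t)$, are within $CDe^{-c\ell}$ in this norm of those for the constant rates $a$ and $v_-$.

If the first part ends with $z+k$ jobs, where $k\ge1$, the rest of the cycle has the length of $k$ consecutive blocks. There are two cases.

- With $j\le z$ token jobs present, the random queue stays nonempty throughout, and the next type is $(z-j,j)$.
- With $z+1$ token jobs present, the last block is that of a token job, and the next type is $(0,z)$.

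So (10) holds with a matrix $\Gamma$ and a row $\Xi$. Their entries are sums of first-part kernels, composed with operators $P^k$ or $HP^{k-1}$.

*Contraction.* The exit kernels decay geometrically in $k$. Hence Step 2 again gives convergence to convolutions $\Gamma_*$ and $\Xi_*$ with integrable kernels. At nonzero frequencies the absolute column sums of $\hat\Gamma_*$ are below $1$. Type $(0,0)$ can follow any type, so at frequency $0$ the null space of $I-\hat\Gamma_*$ is spanned by one probability vector. The row $\hat\Xi_*(0)$ is positive on this vector. Thus (16) holds.

Let $\omega$ be the stationary law of the types at the constant rates $a$ and $v_-$. Let $J$ be the corresponding mean idle time per cycle. The random queue is then empty for mean time $1+J$ per cycle. Since $P$ and $H$ preserve constants, $y_0=\omega/(1+J)$ satisfies (10) up to $O(D)$. As $\varepsilon\to0$, $J$ tends to its value $J_*>0$ for the critical server. Step 5 now gives $D=0$.

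A constant solution has $p=v(1+J)$, which is again (5). The function $J(a)$ comes from a finite stochastic matrix and mean idle times that are Lipschitz in $a$. So it is Lipschitz and bounded below when $\lambda-a\le C\varepsilon$. For small $\varepsilon$ the left side of (5) is strictly decreasing there, and the solution is unique. Existence and convergence follow from Lemma 1.

*The constant.* The mean queue length is $a/(1-a)+O(1)$, and $1-a=\varepsilon(1+1/J)$. So the limit in (18) is $1/(1+1/J_*)$.

Take an invariant measure of the critical server. Let $\pi_i$ be the mass of states with $i$ jobs, and let $l_i$ be the part with a token outstanding. Normalize so that $\pi_0=l_0=1$. Then $1/J_*=r\sum_il_i$. The balance equations give
$$\pi_{i+1}=\pi_i+rl_i\quad(i\ge0),$$
$$2(\pi_i-l_i)=\pi_{i-1}-l_{i-1}+rl_{i-1}\quad(1\le i\le z),$$
$$(r+2)l_i=l_{i-1}+l_{i+1}\quad(i>z).$$
The first two give $\pi_i=2l_i-l_{i-1}$ for $1\le i\le z$, and hence $l_i=L_i$ for $0\le i\le z$. The summable solution of the third is $l_{z+k}=L_z(1+\theta_0)^{-k}$. Since $r(1+\theta_0)=\theta_0^2$, we get $r\sum_{k\ge0}l_{z+k}=\theta_0L_z$. This proves (18). ∎

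For $r=10$, the denominator in (18) is about $11.9$ at $z=0$ and $76.5$ at $z=1$. For large $z$, each further unit multiplies it by about $\big(r+3+\sqrt{(r+3)^2-8}\big)/4$. This quantifies the gain observed in [7]. It also shows that no fixed threshold removes the $1/(1-\lambda)$ growth.

## VI. Conclusion

Distributed JIQ with stale tokens has a unique equilibrium for every service distribution with finite mean. Under sufficiently high load, this equilibrium is the large-system limit of the steady state. For exponential service, the same conclusion under high load holds with a fixed early threshold.

The main open problem is convergence at all loads, which we have not settled even for exponential service. It also remains open whether $\lambda_0$ can be chosen independently of the service distribution, and whether Theorem 4 extends to general service times.
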